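# SHARP CONTINUITY OF HYPODIFFERENTIALS OF CONVEX MAPPINGS

Claude

*Autonomous unpublished manuscript*

A theorem of Zaffaroni asserts that continuous convex mappings into an order complete Banach lattice with the Dini property have locally Lipschitz hypodifferentials. We show that this fails for mappings of $\ell_2$ into itself, and we replace it by sharp results. If the dual of the domain has cotype $p/(p-1)$ and the lattice has a lower $q$-estimate, $1\le q<p\le2$, there is a locally Hölder hypodifferential of order $p/q-1$, with a logarithmic correction when $p=2$, $q=1$. The exponent is optimal and the correction cannot be dropped. Among order complete lattices with the weak Fatou property, the Lipschitz conclusion holds for all separable domains exactly for those isomorphic to AM-spaces. For the domain $\ell_1$ it holds in every order complete Banach lattice.

*Keywords:* nonsmooth analysis, convex operators, codifferentiable mappings, hypodifferential, Banach lattices.

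*AMS subject classification:* Primary 49J52; secondary 46B42, 47N10.

## 1 Introduction

The subdifferential of a convex function jumps at points of nondifferentiability. Dem'yanov's codifferentials remove these jumps by using affine functions in place of linear ones [2]. For a continuous convex function, the affine minorants which are exact at the points of a small ball generate a hypodifferential that is Lipschitz in the Hausdorff distance. Dolgopolik [5] has developed this scalar theory in Banach spaces.

Zaffaroni [14] extended codifferentials to mappings from a Banach space $X$ into an order complete Banach lattice $Y$, and an abstract version of his notion is studied in [4]. The basic existence result, [14, Theorem 2.2], states that every continuous convex $f:X\to Y$ has a locally Lipschitz hypodifferential if $Y$ has the Dini property, that is, if order bounded increasing sequences converge in norm. We know of no later strengthening or correction of this statement.

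The estimate in [14] is made for the generating sets of affine minorants. These sets, however, need not lie in the subdifferential of any continuous sublinear operator. The difficulty is essential: we construct a continuous convex mapping of $\ell_2$ into itself for which no codifferential is continuous at the origin. Thus the statement cannot be extended as it stands, and the problem is to find how much continuity is available.

Our main result, Theorem 2.4, gives a Hölder exponent determined by the geometry of $X$ and $Y$. Theorem 2.5 gives the Lipschitz conclusion, without the Dini property, for three classes of spaces. Section 3 shows that the exponent is optimal. It also characterizes the lattices with the weak Fatou property for which the Lipschitz conclusion holds on all separable domains.

For $X=L_p[0,1]$, $1\le p<\infty$, and $Y=L_q[0,1]$, $1\le q\le\infty$, the outcome is as follows, with $\bar p=\min\{p,2\}$.

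| Range | Local modulus available for every continuous convex mapping |
|---|---|
| $p=1$ or $q=\infty$ | $t$ |
| $q<\bar p<2q$ | $t^{\bar p/q-1}$, but not $o(t^{\bar p/q-1})$ |
| $p\ge2$, $q=1$ | $t\log(1/t)$, but not $t$ |
| $1<\bar p\le q<\infty$ | none: continuous codifferentiability can fail |

We do not determine the best logarithmic factor in the third line, and we do not classify all pairs $(X,Y)$.

The following conventions and standard facts are used throughout. The space $X$ is a real Banach space, $Y$ is an order complete Banach lattice, and convexity refers to the positive cone of $Y$. We give $X\times\mathbb R$ the maximum norm and compute Hausdorff distances in the operator norm. Indicator functions and unit vectors are written $1_E$ and $1_i$, and $p'=p/(p-1)$.

A locally norm bounded convex mapping $f:X\to Y$ is locally Lipschitz and has a subgradient in $L(X,Y)$ at every point. For continuous sublinear operators, put $\partial F=\{A\text{ linear}:A\le F\}$. Then $F(z)=\max_{A\in\partial F}Az$ and $\partial(F+G)=\partial F+\partial G$. See [1, 7] for these facts. With $\|R\|=\sup_{\|z\|\le1}\|R(z)\|$, the sum rule gives
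$$|F-G|\le R,\quad R\text{ even and sublinear}\quad\Longrightarrow\quad \operatorname{haus}(\partial F,\partial G)\le\|R\|.\tag{1}$$
The max formula, applied to the positive and negative parts of $F(z)-G(z)$, gives
$$\|F(z)-G(z)\|\le2\operatorname{haus}(\partial F,\partial G)\,\|z\|.\tag{2}$$

By the Maeda–Ogasawara theorem, $Y$ is an order ideal in $C_\infty(\Omega)$ for an extremally disconnected compact space $\Omega$. Inequalities involving finitely many elements may therefore be checked pointwise on a dense open set, and the word "where" refers to such points. A continuous $[0,1]$-valued function on a dense open set extends to $\Omega$ and acts on $Y$ by multiplication.

If $J$ is the closed ideal generated by $e\ge0$, then $\|(y-ne)^+\|\to0$ for $y\in J$. Every separable subset of $Y$ lies in such an ideal. If $J=Y$, then $e$ is a *quasi-interior point*.

## 2 Hypodifferentiable Mappings

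We use the notions of [14] and add a modulus.

**Definition 2.1** *A mapping $f:X\to Y$ is* codifferentiable *at $x$ if there are a continuous sublinear $F_x^\cup$ and a continuous superlinear $F_x^\cap$, from $X\times\mathbb R$ to $Y$, such that*
$$f(x+v)-f(x)=F^\cup_x(v,1)+F^\cap_x(v,1)+o(v),$$
*where $o(tv)/t\to0$ as $t\downarrow0$ for each $v$. The codifferential consists of the sets $\partial F^\cup_x$ and $-\partial(-F^\cap_x)$. The mapping is* continuously codifferentiable *at $x_0$ if these sets can be chosen near $x_0$ so as to be Hausdorff continuous at $x_0$.*

*If $F_x^\cap=0$, we write $F_x=F_x^\cup$ and call $\partial F_x$ a* hypodifferential. *We say that $f$ is* $\omega$-hypodifferentiable around $x_0$ *if hypodifferentials can be chosen so that, for some $M$ and all $x,y$ near $x_0$,*
$$\operatorname{haus}(\partial F_x,\partial F_y)\le M\omega(\|x-y\|).$$
*When $\omega(t)=t$ we say* Lipschitz hypodifferentiable.

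Let $f$ be convex and continuous, and let $A_0$ be a subgradient at $x_0$. Passing to $w\mapsto f(x_0+w)-f(x_0)-A_0w$ only translates the hypodifferentials. So we may assume that $f$ is *normalized*: $x_0=0$, $f(0)=0$ and $f\ge0$.

A *minorant* is a pair $(A,c)\in L(X,Y)\times Y$ with $Aw-c\le f(w)$ for all $w$. For every $z$ some minorant is *exact* at $z$, meaning that $Az-c=f(z)$. Put $\hat f(w)=f(w)\vee f(-w)$. Every minorant satisfies $c\ge0$ and
$$t|Aw|\le\hat f(tw)+c\qquad(t>0).\tag{3}$$

We say that $X$ has property $(O_p)$ if, for some $\kappa$ and all finite families in $X'$,
$$\Big(\sum\|x_i'\|^{p'}\Big)^{1/p'}\le\kappa\max_{\pm}\Big\|\sum\pm x_i'\Big\|.$$
This holds when $X'$ has cotype $p'$, and in particular when $X$ has type $p$. Thus $L_p$ has $(O_{\bar p})$ for $1<p<\infty$, and $c_0$ and all $C(K)$ spaces have $(O_2)$.

The lattice $Y$ has a *lower $q$-estimate* if $(\sum\|y_i\|^q)^{1/q}\le\gamma\|\sum y_i\|$ for some $\gamma$ and all finite families of positive vectors. The space $L_q$ is an example. See [8, Sections 1.e, 1.f] for these notions.

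The first lemma says that $f$ is order bounded near $0$ up to an error of higher order. It is a nonhomogeneous relative of the theorems of Nikishin [10] and Maurey [9], and its second step adapts Nikishin's exhaustion argument. The link between $(O_p)$ and upper estimates for linear operators into lattices is known; see [11].

**Lemma 2.2** *Let $1\le q<p\le2$, let $X$ have $(O_p)$, and let $Y$ have a lower $q$-estimate. If $f$ is convex, continuous and normalized, there are $e\ge0$ in $Y$ and $L>0$ such that*
$$\|(f(w)-e)^+\|\le L\|w\|^{p/q}\quad\text{for all }w\text{ near }0.$$

**Proof.** Choose $\rho,C>0$ with $\|\hat f(w)\|\le C$ for $\|w\|\le\rho$, and put $\eta=\rho/(2\kappa)$. We first show that
$$\sum_{i=1}^n\|w_i\|^p\le\eta^p\quad\Longrightarrow\quad\Big\|\bigvee_{i=1}^n f(w_i)\Big\|\le C.\tag{4}$$

Take disjoint band projections $\pi_i$, with sum the identity, such that $\bigvee f(w_i)=\sum\pi_if(w_i)$. Let $(A_i,c_i)$ be exact at $w_i$. Then $A=\sum\pi_iA_i$ and $c=\sum\pi_ic_i$ form a minorant, and
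$$h:=\sum\pi_iAw_i=c+\bigvee f(w_i).$$
Since $0\le c\le h$, (3) gives $\|A\|\le(C+\|h\|)/\rho$.

For $\lambda$ in the unit ball of $Y'$, the functionals $x'_i=\lambda\pi_iA$ satisfy $\|\sum\pm x_i'\|\le\|A\|$. Hence $\lambda(h)=\sum x_i'(w_i)\le\kappa\|A\|\eta$, by $(O_p)$ and Hölder's inequality. It follows that $\|h\|\le(C+\|h\|)/2$, which proves (4).

Now fix $L$ with $(\gamma C/L)^q\le\eta^p/2$, and let $B=\{w:\|w\|^p\le\eta^p/2\}$. For $w_1,\dots,w_n\in B$ put $e_0=0$ and $e_i=e_{i-1}\vee f(w_i)$. Call the sequence admissible if
$$\|e_i-e_{i-1}\|=\|(f(w_i)-e_{i-1})^+\|>L\|w_i\|^{p/q}\qquad(1\le i\le n).$$
Every admissible sequence has $\sum\|w_i\|^p\le\eta^p/2$ and $\|e_n\|\le C$. Indeed, if the first bound holds for $n-1$ terms, then (4) applies to $n$ terms, and
$$L^q\sum\|w_i\|^p\le\sum\|e_i-e_{i-1}\|^q\le\gamma^qC^q.$$

Start with the empty sequence and extend it admissibly for as long as possible. At each step choose an increment whose norm is at least half the supremum of the available norms. If the process stops at step $n$, take $e=e_n$.

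Otherwise $(e_n)$ is increasing and norm bounded. The lower $q$-estimate, applied to successive differences along subsequences, shows that it is Cauchy. Let $e$ be its limit. A point $w\in B$ violating the assertion would be an admissible extension at every step, with an increment of norm at least $\|(f(w)-e)^+\|>0$. This is impossible, because the chosen increments tend to zero. $\square$

We next turn such a bound into a hypodifferential. As in [2, 14] we take a supremum of minorants, but each minorant is multiplied by a cut-off depending on $x$. The lemma needs no geometric assumption.

**Lemma 2.3** *Let $f$ be convex, continuous, normalized, and Lipschitz on the closed ball of radius $\rho$ about $0$. Fix $e\ge0$ and put*
$$\sigma(t)=\sup_{\|w\|\le t}\|(f(w)-e)^+\|,\qquad t_j=2^{-j}\rho\quad(j\ge0).$$
*There are continuous sublinear operators $F_x:X\times\mathbb R\to Y$ and a constant $M$ such that*
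$$0\le f(x+v)-f(x)-F_x(v,1)\le\tfrac14(f(4v)-e)^+\qquad(x,v\in X)\tag{5}$$
*and, for $\|x\|,\|y\|\le\rho/8$ with $\delta=\|x-y\|>0$,*
$$\operatorname{haus}(\partial F_x,\partial F_y)\le M\delta\Big(1+\sum_{t_j>\delta/2}\frac{\sigma(t_j)}{t_j^2}\Big).\tag{6}$$

**Proof.** For a minorant $(A,c)$ put $d=c+e$ and $\xi_x=Ax-c$. Define
$$\psi_x=\min\{1,(3+4\xi_x/d)^+\}\ \text{ where }d>0,\qquad\psi_x=1\ \text{ on the interior of }\{d=0\}.$$
Set
$$G_x(v,r)=\psi_x\,(Av+r\xi_x),\qquad F_x(v,r)=\sup_{(A,c)}G_x(v,r)-rf(x).$$

Where $d>0$ and $\psi_x>0$ we have $Ax>d/4-e$, while $8Ax\le f(8x)+d-e$. Therefore
$$d\le D(x):=f(8x)+7e\quad\text{where }\psi_x>0.\tag{7}$$
By (3) and (7), $|G_x(v,r)|\le\hat f(v+rx)+(1+|r|)D(x)$. So the supremum exists, and $F_x$ is sublinear and bounded near $0$, hence continuous.

Since $f\ge0$, we have $G_x(v,1)=\psi_x(A(x+v)-c)\le f(x+v)$. This is the first inequality in (5). For the second, take $(A,c)$ exact at $z=x+v$. The middle term of (5) is then at most $(1-\psi_x)f(z)$. Where $\psi_x<1$ we have $\xi_x<-d/2$, and so
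$$4f(z)+2d<4(f(z)-\xi_x)=4Av\le f(4v)+d-e.$$
Thus $4f(z)\le f(4v)-e$ there, and (5) follows.

To prove (6), let $u=(y-x)/\delta$ and $\|v\|\le1$. Put
$$D=D(x)\vee D(y),\qquad h_j=\big(\hat f(t_ju)\vee\hat f(t_jv)-e\big)^+.$$
These elements do not depend on the minorant, $\|D\|$ is uniformly bounded, and $\|h_j\|\le4\sigma(t_j)$. For any minorant, (3) shows that $g=|Au|\vee|Av|$ satisfies
$$t_jg\le h_j+d.\tag{8}$$

In estimating $G_x-G_y$ we may ignore the points where $\psi_x=\psi_y=0$. At the other points $d\le D$, by (7). For $d>0$ the real function $\xi\mapsto\xi\min\{1,(3+4\xi/d)^+\}$ is $3$-Lipschitz, and for $d=0$ both cut-offs equal $1$. Hence
$$|\psi_x\xi_x-\psi_y\xi_y|\le3\delta g\le3\delta(h_0+D)/\rho.\tag{9}$$

The element $\Gamma=|\psi_x-\psi_y||Av|$ vanishes where $d=0$, and elsewhere $\Gamma\le\min\{g,4\delta g^2/d\}$. Let $n$ be the largest index with $t_n>\delta/2$, so that $t_n\le\delta$.

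At a point where $t_0g\le2d$ we get $\Gamma\le16\delta D/\rho^2$. At any other point, let $j\le n$ be the largest index with $t_jg>2d$. Then (8) gives $g\le2h_j/t_j$. If $j=n$, it follows that $\Gamma\le g\le2\delta h_n/t_n^2$. If $j<n$, then $g/d\le4/t_j$, and so $\Gamma\le32\delta h_j/t_j^2$. In all cases
$$\Gamma\le32\delta\Big(\frac D{\rho^2}+\sum_{j=0}^n\frac{h_j}{t_j^2}\Big).\tag{10}$$

The operator
$$R(v,r)=\sup_{(A,c)}|G_x(v,r)-G_y(v,r)|+|r|\,|f(x)-f(y)|$$
is even and sublinear, and $|F_x-F_y|\le R$. The right sides of (9) and (10) are independent of $(A,c)$, so $\|R\|$ is bounded by the right side of (6). Now apply (1). $\square$

**Theorem 2.4** *Let $1\le q<p\le2$, let $X$ have $(O_p)$, and let $Y$ have a lower $q$-estimate. Then every continuous convex $f:X\to Y$ is $\omega$-hypodifferentiable around every point $x_0$, with*
$$\omega(t)=t^{p/q-1}\ \text{ if }p<2q,\qquad\omega(t)=t\log(1/t)\ \text{ if }p=2,\ q=1.$$
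*For the same hypodifferentials, the remainder $f(x+v)-f(x)-F_x(v,1)$ is nonnegative and has norm $O(\|v\|^{p/q})$ as $v\to0$, uniformly for $x$ near $x_0$.*

**Proof.** Normalize $f$, put $s=p/q\in(1,2]$, and take $e$ from Lemma 2.2. For small $\rho$, Lemma 2.3 applies with $\sigma(t)\le Lt^s$ on $(0,\rho]$. Inequality (5) gives the assertion about the remainder, so $\partial F_x$ is a hypodifferential. The sum in (6) is $O(\delta^{s-2})$ for $s<2$ and $O(\log(1/\delta))$ for $s=2$. $\square$

We turn to Lipschitz estimates. Say that $Y$ has property $(M)$ if, for some $\gamma$,
$$\|\sup W\|\le\gamma\sup_{w\in W}\|w\|$$
for every nonempty order bounded set $W$ of positive vectors. Examples are $c_0$, $\ell_\infty$, $L_\infty[0,1]$ and $B[0,1]$. All four have quasi-interior points, and the last three lack the Dini property.

**Theorem 2.5** *Suppose that $X$ is separable or that $Y$ has a quasi-interior point. Suppose also that one of the following holds:*

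*(i) $X$ is isomorphic to $\ell_1(I)$ for some set $I$, finite or infinite;*

*(ii) $X=L_1(\mu)$ and there is a positive projection of $Y''$ onto $Y$;*

*(iii) $Y$ has property $(M)$.*

*Then every continuous convex $f:X\to Y$ is Lipschitz hypodifferentiable around every point.*

**Proof.** Normalize $f$ and choose $\rho,C>0$ with $\|\hat f(w)\|\le C$ for $\|w\|\le2\rho$. We first find an even continuous sublinear operator $P$ such that
$$f(w)\le P(w)\qquad(\|w\|\le\rho).\tag{11}$$

In case (i), identify $X$ with $\ell_1(I)$ and take $P(w)=\rho^{-1}\sum_i|w_i|\hat f(\rho1_i)$. Convexity gives (11) for finitely supported $w$, and continuity gives it in general.

In case (ii), for a finite family $\mathcal E$ of disjoint sets of finite positive measure, let
$$T_{\mathcal E}w=\rho^{-1}\sum_{E\in\mathcal E}\Big(\int_Ew\,d\mu\Big)\hat f\big(\rho1_E/\mu(E)\big).$$
These operators are positive and uniformly bounded. Moreover $f(w)\le T_{\mathcal E}|w|$ for every $\mathcal E$-step function of norm at most $\rho$. Direct the families by inclusion of their spaces of step functions, and take a pointwise weak* cluster point $T:X\to Y''$. If $\Pi$ is the given projection, then $P(w)=\Pi T|w|$ satisfies (11), by density of the step functions.

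In case (iii), consider only the minorants with $\|c\|\le C$. They include those exact at a point $z$ with $\|z\|\le\rho$, since these satisfy $c\le f(2z)$. Fix $v$. The elements $h_k=2^{-k}\hat f(2^kv)$, $k\ge0$, increase, and $\|(|Av|-h_k)^+\|\le2^{-k}C$ by (3). Put $s_k=\sup_{(A,c)}(|Av|\wedge h_k)$. Then
$$0\le s_{k+1}-s_k\le\sup_{(A,c)}\big(|Av|\wedge h_{k+1}-h_k\big)^+,$$
and the right side has norm at most $\gamma2^{-k}C$. So $s_k$ converges to an element of norm at most $\|\hat f(v)\|+2\gamma C$, which dominates every $|Av|$. Hence $P(v)=\sup|Av|$ exists and is continuous. It satisfies (11), because $f(z)\le Az$ for a minorant exact at $z$.

The rest of the proof is common to the three cases and uses all minorants. Choose $e\ge0$ whose closed ideal $J$ contains $f(X)\cup P(X)$, and put
$$Q_x(v)=P(v)+\rho^{-1}\|v\|\,(f(2x)+2e).$$
For a minorant let $a_x=Ax-c-f(x)\le0$, and let $\pi_x$ be the indicator of the interior of $\{a_x\ge-e\}$. Where $\pi_x=1$ we have $c\le Ax+e\le(f(2x)+c)/2+e$, that is, $c\le f(2x)+2e$. Thus (3) and (11) give $\pi_x|Av|\le Q_x(v)$. The formulas
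$$G_x(v,r)=\pi_xAv+r\,(a_x\vee(-e)),\qquad F_x(v,r)=(Q_x(v)-re)\vee\sup_{(A,c)}G_x(v,r)$$
therefore define a continuous sublinear operator $F_x$.

Let $b=Q_x(x-y)+Q_y(x-y)+|f(x)-f(y)|$. Then $|a_x-a_y|\le b$ where $\pi_y=1$. There are three possibilities:

- Where $\pi_y=0$, we have $G_y(v,r)=-re\le F_x(v,r)$.
- Where $\pi_y=\pi_x=1$, we have $G_y(v,r)\le G_x(v,r)+|r|b$.
- Where $\pi_y=1$ and $\pi_x=0$, we have $a_x\le-e\le a_y$, so $G_y(v,r)\le Q_y(v)-re+|r|b$.

By symmetry,
$$|F_x(v,r)-F_y(v,r)|\le\rho^{-1}\|v\|\,|f(2x)-f(2y)|+|r|b.$$
By (1), $x\mapsto\partial F_x$ is Lipschitz near $0$.

It remains to estimate $E(v)=f(x+v)-f(x)-F_x(v,1)$. A minorant exact at $x$ shows that both $f(x+v)-f(x)$ and $F_x(v,1)$ are at least $-Q_x(v)$. Hence the convex mapping $\Delta(v)=f(x+v)-f(x)+Q_x(v)$ satisfies $\Delta\ge0$ and $E\le\Delta$. The definition of $F_x$ also gives $-E(v)\le(2Q_x(v)-e)^+$.

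Take a minorant exact at $x+v$. Where $\pi_x=1$ we have $E(v)\le0$. Elsewhere
$$e\le-a_x\le f(x+2v)-2f(x+v)+f(x)=\Delta(2v)-2\Delta(v).$$
Thus $E(v)\le(\Delta(2v)-e)^+$. Since $\Delta(0)=0$, convexity yields, for $0<t\le1$,
$$t^{-1}|E(tv)|\le(2Q_x(v)-e/t)^++(\Delta(2v)-e/t)^+.$$
The right side tends to $0$ in norm as $t\downarrow0$, because $Q_x(v)$ and $\Delta(2v)$ belong to $J$. $\square$

**Remark 2.6** Keeping the minorants that are within $e$ of being exact is suggested by the Lipschitz continuity of scalar $\varepsilon$-subdifferentials [6]. If $X$ is finite dimensional or $Y$ has an order unit, then $f$ is locally order bounded, and the situation is close to the scalar one (compare [12]). In the other cases of Theorem 2.5, $f$ need not be locally order bounded.

## 3 Sharpness Results

The results of this section concern all codifferentials of a given mapping. Write $H(x,y)$ for the sum of the Hausdorff distances between corresponding components of the codifferentials at $x$ and $y$. For convex $f$, put $f'(x;v)=\inf_{t>0}(f(x+tv)-f(x))/t$.

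**Lemma 3.1** *If a continuous convex mapping $f$ is codifferentiable on $U$, there are even continuous sublinear operators $P_x:X\to Y$, $x\in U$, such that*
$$f'(x;v)\le P_x(v),\qquad\|P_x(v)-P_y(v)\|\le4H(x,y)\|v\|.$$

**Proof.** Put $S_x(v)=F_x^\cup(v,0)-F_x^\cap(-v,0)$. Definition 2.1 with $v=0$ gives $F_x^\cup(0,1)+F_x^\cap(0,1)=0$. Subadditivity and superadditivity then give $f(x+tv)-f(x)\le tS_x(v)+o(tv)$, so $f'(x;v)\le S_x(v)$. Take $P_x(v)=S_x(v)\vee S_x(-v)$ and use (2). $\square$

An even sublinear operator $P$ is nonnegative. If $\mathbb E$ denotes the average over all signs $\varepsilon_j=\pm1$, Jensen's inequality with one sign fixed gives
$$\bigvee_iP(v_i)\le\mathbb E\,P\Big(\sum_j\varepsilon_jv_j\Big).\tag{12}$$

**Theorem 3.2** *Let $1<p\le2$ and $1\le q<\infty$. In each of the following cases there is a continuous convex $f:\ell_p\to\ell_q$, bounded on bounded sets, with the stated property.*

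*(i) If $q\ge p$, then $f$ is not continuously codifferentiable at $0$.*

*(ii) If $q<p$, no codifferential of $f$ satisfies $H(0,x)=o(\|x\|^{p/q-1})$ as $x\to0$.*

*(iii) If $p=2$ and $q=1$, no codifferential of $f$ is Lipschitz near $0$.*

**Proof.** (i) We use graphs of polynomials over a finite field, as in DeVore's construction of compressed sensing matrices [3]. Fix an integer $j\ge q+2$. For $k\ge1$ choose an integer $N>(2k^2)^p$, and then a prime $m=m_k>j+k$ such that
$$k\,(jN/m)^{1/p'}\le1/(2k).$$
Let $Z_k=\mathbb F_m^2$, and let $\mathcal L_k$ be the family of graphs of polynomials of degree at most $j$. It consists of $m^{j+1}$ sets of $m$ points, any two of which share at most $j$ points. For $z\in\ell_p(Z_k)$ put
$$u_L(z)=m^{-1/p'}\sum_{i\in L}z_i,\qquad f_k(z)=\big((u_L(z)-1/k)^+\big)_{L\in\mathcal L_k}.$$

We claim that $\|f_k(z)\|_p\le2\|z\|_p$ when $\|z\|_p\le k$. Call $L$ active if $u_L(z)>1/k$, and let $\mathcal I$ be a family of at most $N$ active sets. Remove from each $L\in\mathcal I$ the points lying in other members of $\mathcal I$. At most $jN$ points are removed, and the remaining sets $L^*$ are disjoint. Hölder's inequality gives
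$$u_L(z)\le\|z1_{L^*}\|_p+k(jN/m)^{1/p'}\le\|z1_{L^*}\|_p+u_L(z)/2.$$
Hence $\sum_{L\in\mathcal I}u_L(z)^p\le2^p\|z\|_p^p$, and so $|\mathcal I|\le(2k^2)^p<N$. Thus fewer than $N$ sets are active. Taking all of them as $\mathcal I$ proves the claim.

Since $q\ge p$, the blockwise mapping
$$f=(f_k)_k:\ \ell_p\Big(\bigsqcup_kZ_k\Big)\to\ell_q\Big(\bigsqcup_k\mathcal L_k\Big)$$
is bounded on bounded sets. It is convex, hence continuous.

Suppose it is continuously codifferentiable at $0$. The vector $v_L=m^{-1/p}1_L$ has norm $1$, and the $L$-coordinate of $f'(v_L/k;v_L)$ is $1$. By Lemma 3.1, for large $k$ we have $P_0(v_L)_L\ge1/2$ for every $L\in\mathcal L_k$. By sublinearity, each $L$ contains a point $i$ with $P_0(1_i)_L\ge1/(2m)$. One of the $m^2$ points of $Z_k$ serves for at least $m^{j-1}$ sets. Therefore
$$\|P_0\|\ge m^{(j-1)/q}/(2m)\ge m^{1/q}/2,$$
which is impossible as $k\to\infty$.

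(ii) Put $s=p/q$ and $f(x)=(|x_n|^s)_n$, so that $\|f(x)\|_q=\|x\|_p^s$. We have $f'(t1_n;1_n)=st^{s-1}1_n$. If $H(0,x)=o(\|x\|^{s-1})$, then Lemma 3.1, used with one small $t$, gives $\beta>0$ such that $P_0(1_n)_n\ge\beta$ for all $n$. By (12), $\beta N^{1/q}\le\|P_0\|N^{1/p}$ for every $N$, a contradiction.

(iii) Let $T$ be the set of nonempty finite sequences of natural numbers. Write $|n|$ for the length of $n$, and $m\succeq n$ if $m$ equals or extends $n$. Put $t_k=2^{-k^2}$ and define $f:\ell_2(T)\oplus_2\ell_2(T)\to\ell_1(T)$ by
$$f(a,b)_n=t_{|n|}\Big(a_n+\sup_{m\succeq n}|b_m|-t_{|n|}\Big)^+.$$
Since $t(\alpha-t/2)^+\le\alpha^2/2$ and $\sum_{t_k<2|\alpha|}t_k\le4|\alpha|$, we have
$$\|f(a,b)\|_1\le\sum_nt_{|n|}(a_n-t_{|n|}/2)^++\sum_m\sum_{k\le|m|}t_k(|b_m|-t_k/2)^+\le4\|(a,b)\|^2.$$
So $f$ is well defined, convex and continuous.

Suppose that $\|P_x(v)-P_y(v)\|\le L\|x-y\|\|v\|$ for $x,y$ in a ball $U$ about $0$. Then the functions
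$$\beta_n(x)=\sup_{m\succeq n}P_x((0,1_m))_n$$
are $L$-Lipschitz on $U$. If $N$ nodes $n$ of equal length satisfy $\beta_n(x)>\alpha>0$, the corresponding nodes $m$ are distinct, and (12) gives $N\alpha\le\|P_x\|\sqrt N$. So there are only finitely many such $n$. Using a finite net, we see that for every compact subset of $U$, all but finitely many nodes of a given length satisfy $\beta_n\le\alpha$ on that subset.

Choose $k_0$ so that $\sum_{k\ge k_0}t_k$ is less than the radius of $U$ and $L\sum_{j>k}t_j\le t_k/4$ for $k\ge k_0$. Given $N$, let $I=\{k_0,\dots,k_0+N-1\}$. Successively choose nodes $n_k$ of length $k$, $k\in I$, each extending the preceding one, so that $\beta_{n_k}\le t_k/4$ on the compact set
$$\Big\{\Big(\sum_{k_0\le j<k}s_j1_{n_j},\,0\Big):0\le s_j\le t_j\Big\}.$$
Let $m$ be the last node chosen. On the box $\prod_{k\in I}[0,t_k]$ define
$$x(s)=\Big(\sum_{k\in I}s_k1_{n_k},\,0\Big),\qquad g_k(s)=P_{x(s)}((0,1_m))_{n_k}.$$

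If $s_k=t_k$, the $n_k$-coordinate of $f'(x(s);(0,1_m))$ equals $t_k$, so $g_k(s)\ge t_k$. If $s_k=0$, then $g_k(s)\le t_k/4+L\sum_{j>k}t_j\le t_k/2$. Hence the mean of $\partial g_k/\partial s_k$ over the box is at least $1/2$.

On the other hand, $g=(g_k)$ is $L$-Lipschitz from $\ell_2^N$ to $\ell_1^N$. So, almost everywhere,
$$\sum_k\frac{\partial g_k}{\partial s_k}=\mathbb E\,\langle\varepsilon,Dg(s)\varepsilon\rangle\le L\sqrt N.$$
Thus $N/2\le L\sqrt N$ for every $N$, a contradiction. $\square$

Since $\ell_2$ is order complete and has the Dini property, part (i) with $p=q=2$ disproves [14, Theorem 2.2] in its stated generality.

**Corollary 3.3** *The table in Section 1 holds for continuous convex mappings $L_p[0,1]\to L_q[0,1]$, where $1\le p<\infty$ and $1\le q\le\infty$.*

**Proof.** The positive assertions follow from Theorems 2.4 and 2.5, since for $q<\infty$ the space $L_q$ is a projection band in its bidual.

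Let $1<p<\infty$ and $q<\infty$. There are bounded linear operators $i:\ell_{\bar p}\to L_p$ and $S:L_p\to\ell_{\bar p}$ with $Si$ the identity. They come from disjoint indicators if $p\le2$ and from Rademacher functions if $p>2$. There are also positive operators $j:\ell_q\to L_q$ and $V:L_q\to\ell_q$ with $Vj$ the identity.

Take $f:\ell_{\bar p}\to\ell_q$ from Theorem 3.2. If Lemma 3.1 gives operators $\tilde P$ for $j\circ f\circ S$, then $P_x(v)=V\tilde P_{ix}(iv)$ has the same properties for $f$, up to constants. The proof of Theorem 3.2 used only these properties, so the negative assertions follow. $\square$

Finally we let the domain vary. The lattice $Y$ has the *weak Fatou property* if, for some $\gamma$, the relation $0\le y_\alpha\uparrow y$ implies $\|y\|\le\gamma\sup\|y_\alpha\|$. Order complete lattices with the Dini property have it, and so do all dual lattices. Put
$$M_N=\sup\{\|y_1\vee\dots\vee y_N\|:y_i\ge0,\ \|y_i\|\le1\}.$$
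Boundedness of $(M_N)$ is the classical criterion for $Y$ to be lattice isomorphic to an AM-space.

**Theorem 3.4** *For an order complete Banach lattice $Y$ with the weak Fatou property, the following are equivalent:*

*(a) $Y$ is lattice isomorphic to an AM-space;*

*(b) every continuous convex mapping from a separable Banach space into $Y$ is Lipschitz hypodifferentiable around every point;*

*(c) every such mapping is continuously codifferentiable at every point.*

**Proof.** Condition (a) and the weak Fatou property give $(M)$, so (a) implies (b) by Theorem 2.5. Clearly (b) implies (c).

Suppose that (a) fails. For each $k\ge1$ choose $N$ with $M_N\ge k^3$, and positive vectors $y_1,\dots,y_N$ in the unit ball with $\|\bigvee y_i\|\ge M_N/2$. Let $X_k$ be $\mathbb R^N$ with unit ball $\operatorname{co}(B_{\ell_1^N}\cup k^{-2}B_{\ell_\infty^N})$, and put
$$f_k(z)=\sum_{i=1}^N(z_i-1/k)^+y_i.$$
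If $\|z\|\le k$, then $z=z'+z''$ with $\|z'\|_1\le\|z\|$ and $\|z''\|_\infty\le1/k$. Hence $\|f_k(z)\|\le\|z\|$. So $f(x)=\sum_kf_k(x^k)$ is convex and bounded on bounded subsets of the $\ell_1$-sum of the $X_k$, which is separable.

In the $k$-th block we have $\|1_i\|\le1$ and $f'(1_i/k;1_i)=y_i$. If (c) holds, then for large $k$ Lemma 3.1 gives
$$y_i\le P_0(1_i)+y_i',\qquad y_i'\ge0,\quad\|y_i'\|\le1/4.$$
Since $\|\bigvee y_i'\|\le M_N/4$, we obtain $\|\bigvee P_0(1_i)\|\ge M_N/4\ge k^3/4$. But every vector $\sum\pm1_i$ has norm at most $k^2$, so (12) gives $\|\bigvee P_0(1_i)\|\le k^2\|P_0\|$. This is a contradiction for large $k$. $\square$
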